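\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The R\'enyi Gaussian Process with Uniform Noise:\\ Sharp Inducing Point Rates for Mat\'ern Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many inducing points can be saved by fitting a sparse Gaussian process ($\mathcal{GP}$) in the R\'enyi $\alpha$-divergence instead of the Kullback-Leibler (KL) divergence. With Gaussian noise, the saving amounts to a rescaling of the error tolerance. With uniform noise it is polynomial, and we find its exact order. Consider a Mat\'ern-$\nu$ prior, $N$ inputs drawn from a density bounded below on $[0,1]^D$, labels drawn from the model, and an unrestricted distribution for the inducing variables. For fixed $\alpha\in(0,1)$ and a fixed small tolerance, $\Theta\big((N\sqrt{\log N})^{D/(\nu+D)}\big)$ inducing points are necessary and sufficient in expectation. The lower bound covers all linear inducing variables, even those chosen after seeing the labels. Rules that ignore the labels, including determinantal sampling, need at least order $\min\{N,N^{D/\nu}\}$ points, and the KL divergence needs all $N$. For every bounded kernel with uniform noise, the expected optimal number equals the mutual information between function and labels, up to logarithmic factors and an additive constant.
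\end{abstract}

\section{Introduction}
\label{sec:intro}
Gaussian process ($\mathcal{GP}$) regression is commonly made sparse by summarizing $N$ observations through $M$ inducing variables $\bm U$. The posterior is replaced by $q(\bm U)p(\bm f|\bm U)$, and both $q$ and $\bm U$ are chosen to make a divergence small. Variational inference \citep{titsias2009} uses the Kullback-Leibler (KL) divergence. The R\'enyi $\mathcal{GP}$ of \citet{yue2019} uses the R\'enyi divergence of order $\alpha<1$. For Gaussian noise, this amounts to maximizing their $\alpha$-ELBO
\[
\mathcal L_\alpha=\log\mathcal N\big(\bm y;\bm 0,\sigma_\epsilon^2\bm I+(1-\alpha)\bm K+\alpha\bm Q\big)-\frac{\alpha}{2(1-\alpha)}\log\Big|\bm I+\frac{1-\alpha}{\sigma_\epsilon^2}(\bm K-\bm Q)\Big|,
\]
where $\bm K$ is the kernel matrix and $\bm Q$ its Nystr\"om approximation. Yue and Al Kontar bound the gap $\log p(\bm y)-\mathcal L_\alpha$ for inducing points drawn from a $k$-determinantal point process ($k$-DPP). They argue that $\alpha$ gives control over the rate of convergence, and they leave non-Gaussian likelihoods open.

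This raises the question of how many inducing points an order $\alpha<1$ can save. The gap tends to zero with $\alpha$ whatever the inducing points are, so we ask for a gap of at most $\alpha\eta$. This guarantees a total variation error of at most $\sqrt{\eta/2}$ for every $\alpha$. Let $M_\alpha(\eta)$ be the fewest training inputs that achieve it. For Gaussian noise and $\eta\le1$, we have $M_\alpha(\eta)\ge M_1(C_0\eta)$ with a universal constant $C_0$ (Claim~\ref{cl:gauss}). A larger saving must therefore come from another likelihood.

We consider noise of bounded support, whose simplest case is the uniform noise used to model rounding. Each observation is then a hard constraint on $f$. For a positive definite $\bm K$ the KL divergence is infinite whenever $M<N$, while the R\'enyi divergence stays finite. Our main result determines how sparse the R\'enyi $\mathcal{GP}$ can be. Assume uniform noise, a Mat\'ern-$\nu$ kernel, an input density bounded below on $[0,1]^D$, and labels drawn from the model. Then for large $N$
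\[
\E M_\alpha(\eta)\asymp\min\bigg\{N,\ \Big(N\sqrt{\log\tfrac{16N}{(1-\alpha)\eta}}\Big)^{\frac{D}{\nu+D}}\bigg\},
\]
uniformly in $\alpha\in(0,1)$ and $\eta\in(0,1]$. The lower bound also holds for inducing points outside the data and for inter-domain features, however they depend on the labels.

The labels are needed to reach this rate. Every rule that ignores them needs at least order $\min\{N,N^{D/\nu}\}$ points, and the $k$-DPP attains that exponent. For example, take the Mat\'ern-$3/2$ kernel on an interval and fix $\alpha$ and $\eta$. The KL divergence needs $N$ points, the R\'enyi $\mathcal{GP}$ with a $k$-DPP needs order $N^{2/3}$, and the optimized R\'enyi $\mathcal{GP}$ needs order $N^{2/5}\log^{1/5}N$.

The intuition is the following. With $M$ inducing points, the unexplained part of $f$ has excursions of size $M^{-\nu/D}\sqrt{\log N}$. About $NM^{-\nu/D}\sqrt{\log N}$ observations lie this close to the edge of the noise support. Each of them has to be an inducing point, and equating their number with $M$ gives the rate.

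Beyond the Mat\'ern family, we show that for uniform noise, any inputs and any kernel with $0<k(\bm x,\bm x)\le v_0$,
\[
\frac{c\,I(\bm f;\bm y)}{\log(N(1+v_0))}-1\ \le\ \E M_\alpha(\eta)\ \le\ 1+128\,I(\bm f;\bm y)\log\frac{16N}{(1-\alpha)\eta},
\]
where $I$ denotes mutual information and $c$ is universal. All results concern the size of the approximation, with $q(\bm U)$ unrestricted as in \citet{yue2019}. We do not claim a fast algorithm for finding the inducing points.

Sec.~\ref{sec:back} sets up notation and standard tools. Sec.~\ref{sec:model} describes the model and our selection rule, and Sec.~\ref{sec:theory} states the rates. Earlier work is discussed in Sec.~\ref{sec:related}, and Sec.~\ref{sec:conclusion} concludes. Proofs that are only outlined in the main text are given in full in the appendix.

\section{Background}
\label{sec:back}
\subsection{Notation}
Let $N\ge2$ and $y_i=f(\bm x_i)+\epsilon_i$, where $f$ is a centered $\mathcal{GP}$ with $0<k(\bm x,\bm x)\le v_0$. The inputs $\bm X$, the function $f$ and the $\epsilon_i$ are independent. The symbols $\PP$ and $\E$ refer to this generative model. Given $\bm X$, the vector $\bm f=(f_i)=(f(\bm x_i))$ has prior $\Pi=\mathcal N(\bm0,\bm K)$ and posterior $P$. Except in Claim~\ref{cl:gauss}, the noise has density
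\begin{equation}
\label{eq:noise}
\rho(t)=e^{-V(t)}\mathbf 1\{|t|\le1\},\qquad V\in C^2(\R)\text{ even},\quad 0\le V''\le\kappa .
\end{equation}
Uniform noise is the case $\kappa=0$, and a quadratic $V$ gives truncated Gaussian noise. With $b=e^{\kappa/2}$, on $[-1,1]$ we have $\max\rho\le b\min\rho$ and $1/(2b)\le\rho\le b/2$. For a set $S$ of indices, put
\[
\B_S=\{\bm g\in\R^N:|y_i-g_i|\le1\text{ for all }i\in S\},\qquad \B=\B_{\{1,\dots,N\}}.
\]
The posterior is supported on the box $\B$.

An \emph{inducing variable} is any element of the closed linear span of the values of $f$. Inducing points from the data correspond to $\bm U=\bm f_S$. The choice of $\bm U$ may depend on $(\bm X,\bm y)$, and is held fixed when we form $p(\bm f|\bm U)$, whose covariance is $\bm K-\bm Q$. The choice is \emph{label-blind} if it depends only on $\bm X$ and on independent randomness. We define
\[
G_\alpha(\bm U)=\inf_qD_\alpha\big[q(\bm U)p(\bm f|\bm U)\,\|\,p(\bm f,\bm U|\bm y)\big],\qquad
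M_\alpha(\eta)=\min\{|S|:G_\alpha(\bm f_S)\le\alpha\eta\}.
\]
Since $G_\alpha=\log p(\bm y)-\mathcal L_\alpha$, minimizing the gap over $\bm U$ is the same as maximizing the $\alpha$-ELBO.

In the \emph{Mat\'ern setting}, $k$ is a Mat\'ern kernel on $\R^D$ with smoothness $\nu>0$, and the inputs are i.i.d.\ from a density on $[0,1]^D$ that is at least $p_0>0$. The norm of the reproducing kernel Hilbert space $\HH$ is then equivalent to the Sobolev norm of order $\nu+D/2$, and $\bm K$ is almost surely positive definite. In this setting $c$ and $C$ denote positive constants that depend only on $k,D,p_0,\kappa$ and may change from line to line.

\subsection{Review on R\'enyi Divergence and Log-concavity}
For $\alpha\in(0,1)$ let $D_\alpha[q\|p]=\frac1{\alpha-1}\log\int q^\alpha p^{1-\alpha}$, and let $D_1=KL$. Throughout, $\beta=\alpha/(1-\alpha)$. The divergence is nondecreasing in $\alpha$, satisfies $D_\alpha[q\|p]=\beta D_{1-\alpha}[p\|q]$, and is at least $2\alpha\,\mathrm{TV}(q,p)^2$ \citep{vanerven2014}. The first two facts give
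\begin{equation}
\label{eq:compare}
\alpha D_{1/2}[q\|p]\le D_\alpha[q\|p]\le\beta\,KL[p\|q].
\end{equation}

Log-concavity of a measure is preserved by taking marginals and by conditioning on convex sets. We use two standard inequalities. First, let $\mu$ be a log-concave probability measure, let $\phi(\bm g)$ be a seminorm of $\bm g-\bm m$ for a fixed $\bm m$, and let $a=\mu(\phi>1)<1$. Borell's lemma \citep{borell1974} states that
\begin{equation}
\label{eq:borell}
\mu(\phi>t)\le(1-a)\Big(\frac a{1-a}\Big)^{(t+1)/2},\qquad t\ge1.
\end{equation}
Second, let $\bm K$ be positive definite and let $\mu$ have a log-concave density with respect to $\Pi$. If two sets $A,A'$ are at distance at least $r$ in the norm $\norm{\bm g}_{\bm K}=(\bm g^T\bm K^{-1}\bm g)^{1/2}$, then
\begin{equation}
\label{eq:conc}
\mu(A)\mu(A')\le e^{-r^2/4}.
\end{equation}
Indeed, the Lebesgue density of $\mu$ at the midpoint of $\bm g\in A$ and $\bm g'\in A'$ is at least $e^{r^2/8}$ times the geometric mean of its values at $\bm g$ and $\bm g'$, and the Pr\'ekopa--Leindler inequality applies \citep[cf.][]{maurey1991}.

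\section{The R\'enyi Gaussian Process with Bounded Noise}
\label{sec:model}
We first explain why bounded noise separates the two divergences. We then compute the $\alpha$-ELBO and give a rule for selecting inducing points.

\subsection{The Role of $\alpha$}
\begin{claim}
\label{cl:gauss}
For Gaussian noise there is a universal constant $C_0$ such that, for all data, all $\bm U$ and all $\alpha\in(0,1)$, $G_\alpha(\bm U)\le\alpha$ implies $G_1(\bm U)\le C_0G_\alpha(\bm U)/\alpha$.
\end{claim}
\begin{proof}
The optimal $q(\bm U)$ is Gaussian \citep{yue2019}. In suitable coordinates on their common support, the posterior is $\mathcal N(\bm0,\bm I)$ and the approximation is $\mathcal N(\bm m,\mathrm{diag}(v_j))$. Then
\[
D_{1/2}=\sum_j\Big[\frac{m_j^2}{2(1+v_j)}+\log\frac{1+v_j}{2\sqrt{v_j}}\Big],\qquad KL=\sum_j\frac{m_j^2+v_j-1-\log v_j}2 .
\]
By \eqref{eq:compare}, $D_{1/2}\le G_\alpha/\alpha\le1$, which forces $v_j\in[1/30,30]$. On this interval the summands are comparable, since both variance terms vanish only at $v_j=1$, and to second order.
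\end{proof}

\begin{claim}
\label{cl:kl}
For noise \eqref{eq:noise} and positive definite $\bm K$, any $M<N$ inducing variables have $G_1(\bm U)=\infty$.
\end{claim}
\begin{proof}
The rank of $\bm Q$ is at most $M$, so some $f_i$ has positive variance given $\bm U$. Every $q(\bm U)p(\bm f|\bm U)$ therefore puts mass outside $\B$.
\end{proof}

\subsection{The Variational R\'enyi Lower Bound}
Let $\bm W$ be a finite vector that is jointly Gaussian with $f$ and independent of the noise, possibly on an enlarged probability space. With $\bm y$ held fixed, write $\pi(\bm W)$ for the prior probability of $\{\bm f\in\B\}$ given $\bm W$, and $\E_P$ for posterior expectation.

\begin{lemma}
\label{lem:form}
If $\alpha\in(0,1)$ and $\bm U$ is a function of $\bm W$, then
\[
G_\alpha(\bm U)\ge-\log\E_P\big[\pi(\bm W)^\beta\big].
\]
For uniform noise and $\bm W=\bm U$ equality holds, so that $\mathcal L_\alpha=\log\int\pi(\bm U)^{1/(1-\alpha)}p(\bm U)\,d\bm U-N\log2$.
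\end{lemma}
\begin{proof}
Let $\E_0$ be prior expectation. Let $a(\bm U)$ and $z(\bm f)$ be the densities of the approximation and of the posterior with respect to the prior. As in \citet{yue2019}, H\"older's inequality gives
\[
e^{-D_\alpha}=\E_0\big[a^\alpha\,\E_0(z^{1-\alpha}|\bm W)\big]^{\frac1{1-\alpha}}\le\E_0\big[\E_0(z^{1-\alpha}|\bm W)^{\frac1{1-\alpha}}\big].
\]
For $\bm W=\bm U$, equality holds at $a\propto\E_0(z^{1-\alpha}|\bm U)^{1/(1-\alpha)}$. Since $z$ vanishes outside $\B$, a second application gives $\E_0(z^{1-\alpha}|\bm W)\le\E_0(z|\bm W)^{1-\alpha}\pi(\bm W)^\alpha$, with equality when $z$ is constant on $\B$. Hence $e^{-D_\alpha}\le\E_0[z\,\pi(\bm W)^\beta]$.
\end{proof}

\subsection{Selecting the Inducing Points}
Let $\mu_i$ be the leave-one-out posterior of $f_i$, that is, its law given the other labels $\bm y_{-i}$. It has a log-concave density. Let $m_i$ be its median. For $\tau\in(0,1/4]$, define $w_i=w_i(\tau)>0$ by $\mu_i([m_i-w_i,m_i+w_i])=1-\tau$. We select
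\begin{equation}
\label{eq:rule}
S_\tau=\{i:\ |y_i-m_i|+3w_i>1\}.
\end{equation}
Thus an observation is kept when its constraint cuts into its leave-one-out credible interval, enlarged threefold.

For uniform noise we pair this set with $q=\Pi(\cdot\,|\B_{S_\tau})$. The inducing values then follow a truncated Gaussian, and predictions are made from them by ordinary $\mathcal{GP}$ interpolation.

\section{Theoretical Properties}
\label{sec:theory}
In this section we bound the error and the size of \eqref{eq:rule}, and show that for Mat\'ern kernels no choice of inducing variables does better in order.

\subsection{A Data-dependent Upper Bound}
\begin{theorem}
\label{thm:rule}
Take any kernel and inputs, and let $\tau\le1/(16N)$. For noise \eqref{eq:noise},
\[
\E|S_\tau|\le N\tau+4b\sum_{i=1}^N\E\min\{1,w_i\}.
\]
For uniform noise, almost surely $G_\alpha(\bm f_{S_\tau})\le2\beta N\tau$ for all $\alpha\in(0,1)$.
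\end{theorem}
\begin{proof}
Outline: each discarded constraint is nearly redundant given all the others, but we need to discard them all at once. The posterior stays well inside the discarded constraints. By Borell's lemma, a log-concave measure cannot then have much mass beyond them. See Appendix~\ref{app:rule}.
\end{proof}

\subsection{Rate of Convergence}
\begin{theorem}
\label{thm:upper}
In the Mat\'ern setting with noise \eqref{eq:noise}, for $\tau\le1/(16N)$,
\[
\E|S_\tau|\le C\big(N\sqrt{\log(1/\tau)}\big)^{D/(\nu+D)}.
\]
\end{theorem}

\begin{theorem}
\label{thm:lower}
In the Mat\'ern setting with noise \eqref{eq:noise}, let $1\le M\le cN$. With probability at least $1-e^{-M}$, every vector $\bm U$ of at most $M$ inducing variables and every $\alpha\in(0,1)$ satisfy
\[
G_\alpha(\bm U)\ge cM\min\Big\{1,\ \beta\exp\Big(-C\frac{M^{2+2\nu/D}}{N^2}\Big)\Big\}.
\]
\end{theorem}
\begin{proof}
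Outline: for Theorem~\ref{thm:upper}, concentration bounds $w_i$ by the amount that $f(\bm x_i)$ can move under a perturbation of $\HH$-norm $O(\sqrt{\log(1/\tau)})$ that respects the other constraints. Such a perturbation is locally close to a polynomial, and nearby observations block it.

For Theorem~\ref{thm:lower}, we split at least $16M$ independent bumps off the prior. The data confine half of their coefficients to short intervals. Conditioning on $M$ linear functionals leaves at least $M$ of these coefficients with variance of order one, and each can escape its interval. See Appendices~\ref{app:upper} and~\ref{app:lower}.
\end{proof}

For uniform noise, these theorems show that beyond a threshold the optimal gap decays faster than any power of $M$. Without the labels, the expected gap decays only polynomially.

\begin{theorem}
\label{thm:blind}
Let $\alpha\in(0,1)$ and let $\bm U$ be a label-blind choice of at most $M$ inducing variables.
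\begin{enumerate}
\item[(a)] For uniform noise and any kernel, $\E G_\alpha(\bm U)\le\frac32\beta\sqrt{N\,\E\Tr(\bm K-\bm Q)}$. In the Mat\'ern setting, a $k$-DPP sample of size $M$ has $\E G_\alpha(\bm U)\le C\beta NM^{-\nu/D}$.
\item[(b)] In the Mat\'ern setting with noise \eqref{eq:noise} and $1\le M\le cN$,
\[
\E\, e^{-G_\alpha(\bm U)}\le\exp\big(-c\alpha\min\{M,NM^{-\nu/D}\}\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Outline: part (a) is an entropy bound. In part (b), the observations closest to the edge of the noise support fall in random places that $\bm U$ cannot anticipate. See Appendix~\ref{app:blind}.
\end{proof}

\subsection{Consequences}
\subsubsection{Smooth Kernel}
For the squared exponential kernel with one-dimensional Gaussian inputs, the operator eigenvalues satisfy $\lambda_m=O(B^m)$ with $B<1$. A $k$-DPP has $\E\Tr(\bm K-\bm Q)\le(M+1)N\sum_{m>M}\lambda_m$ \citep{burt2019}. For uniform noise, Theorem~\ref{thm:blind}(a) gives $\E G_\alpha=O(\beta N\sqrt{MB^M})$. So $O(\log N)$ points suffice for fixed $\alpha<1$, whereas $\alpha=1$ needs $N$ by Claim~\ref{cl:kl}.

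\subsubsection{Non-smooth Kernel}
For $\alpha\in(0,1)$ and $\eta\in(0,1]$, put
\begin{equation}
\label{eq:ell}
\ell=\log\frac{16N}{(1-\alpha)\eta},\qquad M_\star=\min\big\{N,(N\sqrt\ell)^{D/(\nu+D)}\big\}.
\end{equation}

\begin{corollary}
\label{cor:main}
In the Mat\'ern setting with uniform noise, for all $N\ge C$, $\alpha\in(0,1)$ and $\eta\in(0,1]$,
\[
cM_\star\le\E M_\alpha(\eta)\le CM_\star .
\]
Moreover, for any noise \eqref{eq:noise}, with probability at least $1-e^{-cM_\star}$ no vector of at most $cM_\star$ inducing variables has $G_\alpha\le\alpha\eta$.
\end{corollary}
\begin{proof}
Take $\tau=e^{-\ell}$ in Theorems~\ref{thm:rule} and~\ref{thm:upper}. Then $2\beta N\tau=\alpha\eta/8$, and the upper bound follows because $M_\alpha(\eta)\le N$ always.

For the lower bound, let $a=D/(2\nu+2D)$ and $M=\lfloor c_1M_\star\rfloor$. If $c_1$ is a small enough constant, Theorem~\ref{thm:lower} applies and $CM^{2+2\nu/D}/N^2\le a\ell$. Therefore
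\[
\frac{G_\alpha(\bm U)}\alpha\ge cM\min\Big\{1,\frac1{1-\alpha}\Big(\frac{(1-\alpha)\eta}{16N}\Big)^a\Big\}\ge cM(16N)^{-a}\eta .
\]
Since $M_\star\ge N^{2a}$, the right side exceeds $\eta$ once $N$ exceeds a constant.
\end{proof}

The dependence on $\alpha$ is weak: for fixed $\eta$, the count becomes linear in $N$ only when $\log\frac1{1-\alpha}$ reaches order $N^{2\nu/D}$. The dependence on the labels is strong. For fixed $\alpha$, Theorem~\ref{thm:blind}(b) shows that every label-blind rule with $M=o(\min\{N,N^{D/\nu}\})$ has $G_\alpha\to\infty$ in probability. In particular, when $\nu\le D$ no label-blind rule is sparse, although $M_\star=o(N)$.

For smoother kernels, the sharp rate does not rely on the noise density being flat.

\begin{corollary}
\label{cor:trunc}
In the Mat\'ern setting with $\nu\ge D$, take any noise \eqref{eq:noise}, such as a truncated Gaussian. Fix $\alpha,\delta\in(0,1)$ and $\eta\in(0,1]$. There is a $C'$ independent of $N$ such that, for all large $N$, with probability at least $1-\delta$,
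\[
c(N\sqrt{\log N})^{D/(\nu+D)}\le M_\alpha(\eta)\le C'(N\sqrt{\log N})^{D/(\nu+D)}.
\]
\end{corollary}
\begin{proof}
Outline: we add $O(N^{D/(2\nu)})$ points from a $k$-DPP to $S_\tau$ to handle the smooth part of the likelihood. See Appendix~\ref{app:trunc}.
\end{proof}

\subsection{An Information Bound for Arbitrary Kernels}
\begin{theorem}
\label{thm:info}
Take uniform noise, any fixed inputs and any kernel with $0<k(\bm x,\bm x)\le v_0$. For $\alpha\in(0,1)$, $\eta\in(0,1]$, $\ell$ as in \eqref{eq:ell} and a universal $c>0$,
\[
\frac{c\,I(\bm f;\bm y)}{\log(N(1+v_0))}-1\le\E M_\alpha(\eta)\le1+128\,\ell\,I(\bm f;\bm y).
\]
\end{theorem}
\begin{proof}
Outline: the information that $y_i$ adds to $\bm y_{-i}$ controls the width of $\mu_i$, and these contributions sum to at most $I(\bm f;\bm y)$. Conversely, if $\bm f_S$ has a small gap, then fixing $\bm f_S$ to polynomial precision makes all constraints hold with constant probability. See Appendix~\ref{app:info}.
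\end{proof}

\section{Related Work}
\label{sec:related}
Three lines of work are close to ours. \textbf{First}, rates for sparse $\mathcal{GP}$s with Gaussian noise go back to \citet{burt2019,burt2020}, who prove upper and lower bounds for the KL divergence. \citet{yue2019} extend the upper bounds to $\alpha<1$. Sharper $k$-DPP estimates \citep{guruswami2012,derezinski2020} show that $M\gg N^{D/(2\nu)}$ suffices for Mat\'ern kernels when the labels come from that model. Theorem~\ref{thm:blind} shows that uniform noise doubles this exponent. \citet{nieman2022} study contraction rates, and \citet{xun2026} studies inducing variables chosen from the labels, both with Gaussian noise. The same variational family appears in dimension reduction for inverse problems, including under $\alpha$-divergences \citep{zahm2022,li2024}. Those bounds use the gradient of the log-likelihood, which does not see a hard constraint. We know of no earlier rate for the number of inducing points under bounded noise.

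\textbf{Second}, hard constraints have been studied for other purposes. Claim~\ref{cl:kl} is an instance of the familiar zero-forcing property of the KL divergence \citep{minka2005}. \citet{reiss2017} analyze posterior contraction for support boundaries. There the information geometry is that of $L^1$, and the minimax rate for smoothness $\nu$ on an interval is $N^{-\nu/(\nu+1)}$. The polynomial part of our rate is the corresponding effective dimension. Contraction, however, does not imply approximation of the posterior in total variation, and it does not give the factor $\sqrt{\log N}$. \citet{agrell2019} places virtual observations where a shape constraint is most likely to fail, which is close in spirit to \eqref{eq:rule}. Counting active constraints by leaving one out is a classical idea, used for random convex hulls \citep{efron1965} and for support vectors \citep{vapnik1998}.

\textbf{Third}, for uniform noise $S_\tau$ is a Bayesian coreset with unit weights. \citet{campbell2024} gives general bounds for coresets, with lower bounds on their size for smooth parametric likelihoods. \citet{de2024} and \citet{nadimpalli2026} approximate intersections of halfspaces by few halfspaces, with additive error in Gaussian measure. The box $\B$ can have exponentially small prior measure, so we need relative error.

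\section{Conclusion}
\label{sec:conclusion}
With Gaussian noise, the order $\alpha$ can do no more than rescale the tolerance. With uniform noise and a Mat\'ern prior, any fixed $\alpha\in(0,1)$ lowers the number of inducing points from $N$ to order $(N\sqrt{\log N})^{D/(\nu+D)}$, provided that the labels guide the selection. No linear inducing variables improve on this order.

Our results assume labels drawn from the model. For non-uniform noise with $\nu<D$ we do not have matching bounds, and for general kernels a gap of order $\log^2N$ remains. It would also be useful to find a set as good as $S_\tau$ without computing leave-one-out posteriors.

\appendix
\section*{Appendix}
Appendices~\ref{app:rule} and~\ref{app:upper} analyze the selection rule. Appendices~\ref{app:lower} and~\ref{app:blind} treat arbitrary and label-blind inducing variables. Appendix~\ref{app:trunc} covers non-uniform noise and Appendix~\ref{app:info} covers general kernels. Below, $H$ denotes differential entropy and $Z$ is a standard normal variable.

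\section{The Selection Rule}
\label{app:rule}
Fix $\bm y$ with $\Pi(\B)>0$, which holds almost surely. Write $S=S_\tau$ and $\phi(\bm g)=\max_{i\notin S}|g_i-m_i|/w_i$, with $\phi=0$ if no index is discarded. By \eqref{eq:rule},
\begin{equation}
\label{eq:incl}
\B_S\cap\{\phi\le3\}\subseteq\B .
\end{equation}
The posterior of $f_i$ is proportional to $\rho(y_i-t)\mu_i(dt)$. For $i\notin S$, the interval $[m_i-w_i,m_i+w_i]$ lies in $[y_i-1,y_i+1]$. Hence $P(|f_i-m_i|>w_i)\le b\tau/(1-\tau)$, and
\begin{equation}
\label{eq:inside}
P(\phi>1)\le2bN\tau .
\end{equation}

\begin{lemma}
\label{lem:prune}
Let $q\ll\Pi$ be a log-concave probability measure with $q(\B_S)=1$ and $q(\B)>0$. If $q(\phi>1\,|\,\B)\le\gamma\le1/8$, then $-\log q(\B)\le\gamma$.
\end{lemma}
\begin{proof}
Let $F(u)=q(\phi\le u)$. It is continuous for $u>0$, because each coordinate has a density under $\Pi$. By the hypothesis and \eqref{eq:incl},
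\[
F(1)\ge(1-\gamma)q(\B)\ge(1-\gamma)F(3),
\]
and in particular $F(1)>0$. By \eqref{eq:borell} with $t=3$, every log-concave probability measure $\mu$ satisfies
\begin{equation}
\label{eq:third}
\mu(\phi>1)\le\tfrac14\quad\Longrightarrow\quad\mu(\phi>3)\le\tfrac13\mu(\phi>1).
\end{equation}

Suppose that $F(1)<3/4$. Choose $u>1$ with $F(u)=\frac43F(1)$ and let $\mu=q(\cdot\,|\,\phi\le u)$. Then $\mu(\phi>1)=1/4$, so \eqref{eq:third} gives $\mu(1<\phi\le3)\ge1/6$. On the other hand,
\[
\mu(1<\phi\le3)\le\frac{F(3)-F(1)}{F(u)}\le\frac34\cdot\frac\gamma{1-\gamma}\le\frac3{28},
\]
a contradiction.

So \eqref{eq:third} applies to $q$ itself, and $2q(\phi>3)\le F(3)-F(1)\le\gamma$. By \eqref{eq:incl}, $q(\B)\ge1-\gamma/2\ge e^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
The event $|f_i-m_i|>w_i$ has probability $\tau$. Outside it, $i\in S$ implies $|\epsilon_i|>1-4w_i$. Since $\epsilon_i$ is independent of $w_i$, this has probability at most $\E\min\{1,4bw_i\}$. Summing over $i$ gives the size bound.

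For uniform noise let $q=\Pi(\cdot\,|\B_S)$. Its density with respect to $\Pi$ is a function of $\bm f_S$, so it belongs to the variational family. Also $q(\cdot\,|\B)=P$. By \eqref{eq:inside}, Lemma~\ref{lem:prune} applies with $\gamma=2N\tau$. Then \eqref{eq:compare} gives
\[
G_\alpha(\bm f_S)\le\beta\,KL[P\|q]=-\beta\log q(\B)\le2\beta N\tau.\qedhere
\]
\end{proof}

\section{The Mat\'ern Upper Bound}
\label{app:upper}
\begin{lemma}
\label{lem:poly}
For each cube $A$ of side $a\le1$ there is a bounded linear map $T$ from $\HH$ to the polynomials of degree at most $m=\lfloor\nu\rfloor$ such that $\sup_A|h-Th|\le Ca^\nu\norm h_\HH$.
\end{lemma}
\begin{proof}
This is a standard estimate. Split $h$ into frequencies $|\omega|\le1/a$ and $|\omega|>1/a$, and let $Th$ be the Taylor polynomial of the first part at the center of $A$. The error on $A$ is at most $C\int\min\{1,(a|\omega|)^{m+1}\}|\hat h(\omega)|\,d\omega$. By Cauchy--Schwarz, this is at most
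\[
C\norm h_\HH\Big(\int\min\{1,(a|\omega|)^{2m+2}\}\,|\omega|^{-2\nu-D}d\omega\Big)^{1/2}=Ca^\nu\norm h_\HH .
\]
The integral converges because $0<\nu<m+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $r=2\sqrt{\log(8/\tau)}$ and
\[
\Omega_i=\sup\big\{|h(\bm x_i)|:\ \norm h_\HH\le r,\ |h(\bm x_j)-\epsilon_j|\le1\text{ for all }j\ne i\big\}.
\]

\emph{Step 1: from $w_i$ to $\Omega_i$.} Condition on $(\bm X,\bm y_{-i})$. The law of $\bm f$ has a log-concave density with respect to $\Pi$, and it is supported on $\B_{-i}=\B_{\{j:j\ne i\}}$. One of the two tails of $\mu_i$ outside $[m_i-w_i,m_i+w_i]$ has mass at least $\tau/2$. Suppose it is the upper one, the other case being symmetric, and let $A'=\{\bm g\in\B_{-i}:g_i\ge m_i+w_i\}$.

By \eqref{eq:conc}, $\bm f$ is at distance at least $r$ from $A'$ with probability at most $1/4$. Also $f_i\le m_i$ with probability $1/2$. So with probability at least $1/4$ there is a $\bm g\in\B_{-i}$ with $\norm{\bm g-\bm f}_{\bm K}\le r$ and $g_i-f_i\ge w_i$. The minimum-norm interpolant $h$ of $\bm g-\bm f$ has $\norm h_\HH=\norm{\bm g-\bm f}_{\bm K}$ and $h(\bm x_j)-\epsilon_j=g_j-y_j$. Hence $\Omega_i\ge w_i$ on this event, and
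\[
\E\min\{1,w_i\}\le4\,\E\min\{1,\Omega_i\}.
\]

\emph{Step 2: the tail of $\Omega_i$.} Condition on $\bm x_i$, and take a cube $A\subseteq[0,1]^D$ of side $a=(Nr)^{-1/(\nu+D)}$ that contains it. Let $e_0=Cra^\nu$ be the error bound of Lemma~\ref{lem:poly} for $\norm h_\HH\le r$. By equivalence of norms on polynomials, there is an $n_0=n_0(\nu,D)$ with the following property. When $A$ is cut into $n_0^D$ equal subcubes, every polynomial $p$ of degree at most $\lfloor\nu\rfloor$ oscillates by at most $\frac12\sup_A|p|$ on each of them.

Suppose that $\Omega_i>w$, where $6e_0\le w\le1$, and let $h$ be an admissible function with $|h(\bm x_i)|>w$. Then $\sup_A|Th|>w-e_0$. On a subcube where $|Th|$ attains its maximum, and for some sign $\sigma$,
\[
\sigma h>(w-e_0)/2-e_0\ge w/4 .
\]
Admissibility then forces $1+\sigma\epsilon_j>w/4$ for every $j\ne i$ with $\bm x_j$ in that subcube. For a fixed subcube and sign, each $j\ne i$ independently violates this with probability at least $ca^Dw$. A union bound gives $\PP(\Omega_i>w)\le2n_0^De^{-cNa^Dw}$.

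Integrating over $w$, we obtain
\[
N\,\E\min\{1,\Omega_i\}\le CNra^\nu+Ca^{-D}\le C(Nr)^{D/(\nu+D)}.
\]
Step 1 and Theorem~\ref{thm:rule} complete the proof.
\end{proof}

\section{The Lower Bound for All Inducing Variables}
\label{app:lower}
\subsection*{Splitting the Prior}
Let $n=\lceil(16M)^{1/D}\rceil$ and $L=n^D$, so that $16M\le L\le CM$. Cut $[0,1]^D$ into $L$ cells of side $1/n$. The \emph{core} of a cell is the concentric cube of half the side. Let $\psi_1,\dots,\psi_L$ be rescaled translates of one smooth bump, with $\psi_j$ supported inside cell $j$ and equal to $1$ on its core.

The supports are disjoint. So for each integer $m\ge0$, the squared Sobolev norm of order $m$ of $\sum_ja_j\psi_j$ is at most $C_mn^{2m-D}\norm{\bm a}^2$. Interpolating between integer orders gives $\norm{\sum_ja_j\psi_j}_\HH\le Cn^\nu\norm{\bm a}$. Choose $s=cn^{-\nu}\le1$ so that $\bm a\mapsto s\sum_ja_j\psi_j$ is a contraction from $\R^L$ to $\HH$. Its adjoint is a contraction too, which says that $k-s^2\sum_j\psi_j\otimes\psi_j$ is positive semidefinite. We may therefore realize the prior as
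\begin{equation}
\label{eq:split}
f=g+s\sum_{j=1}^L\xi_j\psi_j,
\end{equation}
where $\bm\xi\sim\mathcal N(\bm0,\bm I_L)$ and $g$ is an independent centered $\mathcal{GP}$.

Any vector of at most $M$ inducing variables has the form $\bm U=\bm U'+\bm A\bm\xi$, where $\bm U'$ lies in the closed linear span of $g$ and $\bm A$ has at most $M$ rows. We apply Lemma~\ref{lem:form} with
\[
\bm W=(\bm g,\bm U',\bm A\bm\xi),\qquad\bm g=(g(\bm x_i))_{i=1}^N.
\]
Given $\bm W$, the prior law of $\bm\xi$ is Gaussian with covariance $\bm I-\bm\Gamma$, where $\bm\Gamma$ is the orthogonal projection onto the row space of $\bm A$.

We also need the inequality
\begin{equation}
\label{eq:elem}
\delta+(1-\delta)e^{-a}\le e^{-\min\{a,M\}/4}\qquad\text{for }M\ge1,\ a\ge0,\ 0\le\delta\le e^{-M}.
\end{equation}
To see it, note that minus the logarithm of the left side is concave and increasing in $a$. It vanishes at $a=0$ and is at least $M-\log2\ge M/4$ at $a=M$.

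\subsection*{Proof of Theorem~\ref{thm:lower}}
Let $w=C_1M/N$ with a large constant $C_1$. The assumption $M\le cN$ ensures $w\le1$. Put $t=w/s\le CM^{1+\nu/D}/N$. Define the intervals
\[
J_j=\{z\in\R:|y_i-g_i-sz|\le1\text{ for all }\bm x_i\text{ in core }j\}.
\]
Let $\mathcal T$ be the set of $j$ for which $J_j$ has length at most $2t$, and let $\mathcal E=\{|\mathcal T|<L/2\}$. These objects depend only on $(\bm X,\bm y,\bm g)$, and not on the choice of $\bm U$.

\emph{Step 1: many intervals are short.} In core $j$ we have $y_i-g_i=s\xi_j+\epsilon_i$. Suppose that, for each sign $\sigma$, the core contains an input with $1+\sigma\epsilon_i\le w$. Then $J_j\subseteq[\xi_j-t,\xi_j+t]$, so $j\in\mathcal T$.

On $\mathcal E$ there are therefore at least $L/2$ cores, each with a sign, that contain no such input. There are at most $3^L$ choices of cores and signs. For each choice, every pair $(\bm x_i,\epsilon_i)$ independently falls in the excluded region with probability at least $cw$. Thus $\PP(\mathcal E)\le3^Le^{-cNw}\le e^{-2M}$ when $C_1$ is large. By Markov's inequality,
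\begin{equation}
\label{eq:good}
\PP(\mathcal E\,|\,\bm X,\bm y)\le e^{-M}
\end{equation}
with probability at least $1-e^{-M}$. Fix data that satisfy \eqref{eq:good}, and then fix any $\bm U$ and $\alpha$.

\emph{Step 2: the conditional prior escapes them.} Fix a value of $\bm W$ for which $|\mathcal T|\ge L/2\ge8M$. After conditioning $\bm\xi$ on at most $2M$ linear functionals, the variances of the $\xi_j$ with $j\in\mathcal T$ sum to at least $|\mathcal T|-2M$. So one of them is at least $1/2$. We can thus choose $j_1,\dots,j_M\in\mathcal T$ in turn, so that each $\xi_{j_l}$ has prior variance at least $1/2$ given $\bm W$ and $\xi_{j_1},\dots,\xi_{j_{l-1}}$.

Whatever its conditional mean, $\xi_{j_l}$ then misses $J_{j_l}$ with conditional probability at least
\[
p=\PP(|Z|>\sqrt2\,t)\ge ce^{-2t^2}.
\]
The event $\bm f\in\B$ requires $\xi_j\in J_j$ for all $j$. Hence $\pi(\bm W)\le(1-p)^M\le e^{-pM}$ outside $\mathcal E$.

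\emph{Step 3: the gap.} Let $\delta=\PP(\mathcal E|\bm X,\bm y)$. By Lemma~\ref{lem:form}, \eqref{eq:good} and \eqref{eq:elem},
\[
e^{-G_\alpha(\bm U)}\le\delta+(1-\delta)e^{-\beta pM}\le\exp\big(-\tfrac14M\min\{1,\beta p\}\big).
\]
Substituting the bounds on $p$ and $t$ proves the theorem.\qed

\section{Label-blind Selection}
\label{app:blind}
For a label-blind rule, conditioning on $\bm X$ and on the choice of $\bm U$ leaves the law of $(f,\bm\epsilon)$ unchanged. We use this in both parts.

\begin{proof}[Proof of Theorem~\ref{thm:blind}(a)]
Condition on $\bm X$ and the choice of $\bm U$, and let $\sigma_i^2=(\bm K-\bm Q)_{ii}$. For uniform noise, $p(\bm y|\bm U)=2^{-N}\pi(\bm U)$. Lemma~\ref{lem:form}, Jensen's inequality and subadditivity of entropy give
\[
\E G_\alpha(\bm U)\le\beta\,\E[-\log\pi(\bm U)]=\beta\big(H(\bm y|\bm U)-N\log2\big)\le\beta\sum_i\big(H(\sigma_iZ+\epsilon_i)-\log2\big).
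\]
For $\sigma>0$, Gibbs' inequality with the density $e^{-(|t|-1)_+/\sigma}/(2+2\sigma)$ gives
\[
H(\sigma Z+\epsilon_i)\le\log(2+2\sigma)+\sigma^{-1}\E(|\sigma Z+\epsilon_i|-1)_+\le\log2+\tfrac32\sigma .
\]
Here we used that, given $Z$, the positive part is at most $\sigma|Z|$ and is nonzero with probability at most $\sigma|Z|/2$. The first assertion follows from the Cauchy--Schwarz and Jensen inequalities.

For a $k$-DPP of size $M$ and any $j\le M$, \citet{guruswami2012} prove
\[
\E[\Tr(\bm K-\bm Q)\,|\,\bm X]\le\frac{M+1}{M+1-j}\sum_{i>j}\lambda_i(\bm K),
\]
with eigenvalues in decreasing order. Apply Lemma~\ref{lem:poly} on a grid of $n^D$ cubes. The functionals $h\mapsto(Th)(\bm x)$ span a space of dimension at most $Cn^D$, and every $k(\bm x_i,\cdot)$ is within $Cn^{-\nu}$ of this space in $\HH$. By the Eckart--Young theorem, $\sum_{i>j}\lambda_i(\bm K)\le CNj^{-2\nu/D}$ for $j\ge1$; for bounded $j$ this follows from $\Tr\bm K\le Nv_0$. Taking $j=\lceil M/2\rceil$ gives
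\begin{equation}
\label{eq:dpp}
\E\Tr(\bm K-\bm Q)\le CNM^{-2\nu/D},
\end{equation}
which proves the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}(b)]
We use \eqref{eq:split} and the same $\bm W$. Since $\beta\ge\alpha$ and $\pi\le1$, Lemma~\ref{lem:form} and Jensen's inequality give $\E e^{-G_\alpha}\le(\E\pi(\bm W))^\alpha$.

Draw $\bm\xi'$ afresh from the prior law of $\bm\xi$ given $\bm W$, and put $f'=g+s\sum_j\xi'_j\psi_j$. Then $\E\pi(\bm W)=\PP(\bm f'\in\B)$. Given $\bm X$ and the choice of $\bm U$, the vector $\bm\Delta=\bm\xi'-\bm\xi$ has law $\mathcal N(\bm0,2(\bm I-\bm\Gamma))$ and is independent of $\bm\epsilon$.

Any union of at least $L/2$ cores has input probability at least $c_2=p_02^{-D-1}$. Call a core \emph{full} if it holds at least $c_2N/(2L)$ inputs. If fewer than $L/2$ cores are full, some such union holds fewer than $c_2N/2$ inputs. By a Chernoff bound and a union bound, this has probability at most $2^Le^{-cN}\le e^{-M}$ when $M\le cN$.

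Now fix inputs with at least $L/2$ full cores, and fix the choice of $\bm U$. Since $\Tr\bm\Gamma\le M$, at most $4M\le L/4$ indices have $\Gamma_{jj}>1/4$. So at least $L/4$ full cores have $\mathrm{Var}(\Delta_j)\ge3/2$. Let $\mathcal T'$ consist of those among them that contain an input with $1+\epsilon_i\le s$. They belong to $\mathcal T'$ independently, each with probability at least $c\min\{1,sN/L\}$.

In core $j$ we have $f_i'-y_i=s\Delta_j-\epsilon_i$. So $\bm f'\in\B$ forces $\sum_{j\in\mathcal T'}(\Delta_j-1)_+=0$. Given $\mathcal T'$, this sum has mean at least $c|\mathcal T'|$ and is a $\sqrt{2|\mathcal T'|}$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, it vanishes with probability at most $e^{-c|\mathcal T'|}$. Averaging over $\mathcal T'$ gives at most $e^{-c\min\{L,sN\}}$.

Finally, average over the inputs and use \eqref{eq:elem}. This gives $\E\pi(\bm W)\le\exp(-c\min\{M,NM^{-\nu/D}\})$.
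\end{proof}

\section{Non-uniform Noise}
\label{app:trunc}
\begin{proof}[Proof of Corollary~\ref{cor:trunc}]
By Corollary~\ref{cor:main}, the lower bound fails with probability at most $\delta/3$ for large $N$. For the upper bound, let $\gamma=(1-\alpha)\eta/16$ and $\tau=\gamma/(2bN)$. Let $S_0$ be a $k$-DPP sample with Nystr\"om matrix $\bm Q_0$. Let $\bar{\bm f}$ be the prior mean of $\bm f$ given $\bm f_{S_0}$, which is linear in $\bm f_{S_0}$. Define
\[
q(d\bm f)\propto\exp\Big(-\sum_{i=1}^NV(y_i-\bar f_i)\Big)\mathbf 1\{\bm f\in\B_{S_\tau}\}\,\Pi(d\bm f),\qquad\bar P=q(\cdot\,|\B).
\]
The measure $q$ is log-concave and belongs to the variational family of $S=S_0\cup S_\tau$.

We have $d\bar P/dP\propto e^\Psi$ with $\Psi=\sum_i[V(y_i-f_i)-V(y_i-\bar f_i)]$. Hence
\[
\chi:=KL[P\|\bar P]=\log\E_Pe^\Psi-\E_P\Psi\le\E_P[e^\Psi-1-\Psi].
\]
Under the generative model, $\Psi=\sum_i[V(\epsilon_i)-V(\epsilon_i+r_i)]$, where $\bm r=\bm f-\bar{\bm f}$ is independent of $\bm\epsilon$. Since $e^{-V}$ is even and unimodal,
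\[
\E[e^\Psi|\bm r]=\prod_i\int_{-1}^1e^{-V(t+r_i)}dt\le1 .
\]
Since $\E V'(\epsilon_i)=0$ and $V''\le\kappa$, also $\E[-\Psi|\bm r]\le\kappa\norm{\bm r}^2/2$. Therefore $\E\chi\le\frac\kappa2\E\Tr(\bm K-\bm Q_0)$. By \eqref{eq:dpp} and Markov's inequality, we can take $|S_0|=O(N^{D/(2\nu)})$ so that $\chi\le\gamma^2$ with probability at least $1-\delta/3$.

On that event, \eqref{eq:inside} and Pinsker's inequality give $\bar P(\phi>1)\le2\gamma\le1/8$. Lemma~\ref{lem:prune} and \eqref{eq:compare} then give
\[
G_\alpha(\bm f_S)\le\beta\,KL[P\|q]=\beta\big(\chi-\log q(\B)\big)\le3\beta\gamma\le\alpha\eta .
\]
By Theorem~\ref{thm:upper} and Markov's inequality, $|S_\tau|=O((N\sqrt{\log N})^{D/(\nu+D)})$ with probability at least $1-\delta/3$. This bound dominates $|S_0|$ because $\nu\ge D$.
\end{proof}

\section{The Information Bound}
\label{app:info}
In this section the noise is uniform and all constants are universal. Since $p(\bm y)=2^{-N}\Pi(\B)$,
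\[
I(\bm f;\bm y)=H(\bm y)-N\log2=\E[-\log\Pi(\B)].
\]

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:info}]
Let $\tau=e^{-\ell}$ and $\bar w_i=w_i(1/4)$. By \eqref{eq:borell}, $\mu_i$ puts mass at most $e^{-t/2}$ farther than $t\bar w_i$ from $m_i$, for $t\ge1$. Hence $w_i(\tau)\le2\ell\bar w_i$.

Given $\bm y_{-i}$, the density of $y_i$ is $\frac12\mu_i([y_i-1,y_i+1])$. Let $f_i'$ be a fresh draw from $\mu_i$. Using $-\log x\ge1-x$,
\[
H(y_i|\bm y_{-i})-\log2\ge\PP(|f_i'-y_i|>1)=\E\min\{1,|f_i-f_i'|/2\}.
\]
One tail of $\mu_i$ beyond distance $\bar w_i$ from $m_i$ has mass at least $1/8$, and the opposite side of the median has mass $1/2$. So $|f_i-f_i'|\ge\bar w_i$ with conditional probability at least $2\cdot\frac18\cdot\frac12$. The right side above is therefore at least $\frac1{16}\E\min\{1,\bar w_i\}$.

By the chain rule, $\sum_iH(y_i|\bm y_{-i})\le H(\bm y)$. Thus $\sum_i\E\min\{1,w_i(\tau)\}\le32\,\ell\,I(\bm f;\bm y)$. Theorem~\ref{thm:rule} now gives the bound, because $N\tau\le1$ and $2\beta N\tau\le\alpha\eta$.
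\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:info}]
Put $\Lambda=\log(N(1+v_0))$. For each $S$, let $\bm u_S$ be a whitened version of $\bm f_S$. It is a standard Gaussian vector of dimension at most $|S|$. Let $\B^-$ be the box with the same center as $\B$ and half-width $1-N^{-3}$. Let $\mathcal A$ be the event that $\bm f\in\B^-$ and $\norm{\bm u_S}^2\le16|S|\log N$ for all $S$. From $\PP(\chi^2_d>t)\le2^{d/2}e^{-t/4}$ we get
\[
\PP(\mathcal A^c)\le N^{-2}+\sum_{j\ge1}(\sqrt2N^{-3})^j\le2N^{-2}.
\]
Call $\bm y$ \emph{good} if $\PP(\mathcal A^c|\bm y)\le1/10$. The other labels have probability at most $20N^{-2}$.

Fix a good $\bm y$ and a set $S$ that attains $M_\alpha(\eta)$. By \eqref{eq:compare}, $G_{1/2}(\bm f_S)\le1$, so Lemma~\ref{lem:form} gives $\E_P\pi(\bm u_S)\ge1/e$. Define $\pi^-$ like $\pi$, with $\B^-$ in place of $\B$. Then
\[
\E_P[\pi-\pi^-]\le\E_P[1-\pi^-/\pi]=P(\bm f\notin\B^-)\le\tfrac1{10}.
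\]
The norm bound on $\bm u_S$ also fails with posterior probability at most $1/10$. Since $1/e-2/10>1/7$, some $\bm u$ has $\pi^-(\bm u)\ge1/7$ and $\norm{\bm u}^2\le16|S|\log N$.

The prior mean of $f_i$ given $\bm u_S$ is $\sqrt{v_0}$-Lipschitz in $\bm u_S$. On the cube of half-width $N^{-4}/(1+v_0)$ around $\bm u$, it moves by at most $N^{-3}$. Hence $\pi\ge1/7$ throughout this cube. The cube has standard Gaussian measure at least $e^{-C(|S|+1)\Lambda}$, so
\[
-\log\Pi(\B)\le C\big(M_\alpha(\eta)+1\big)\Lambda\qquad\text{for good }\bm y.
\]

For the remaining labels, let $\varphi$ be the density of $\mathcal N(\bm0,(1+v_0)\bm I_N)$. We have
\[
-\log\Pi(\B)\le-\log p(\bm y)\le\frac{\varphi(\bm y)}{p(\bm y)}-\log\varphi(\bm y),
\]
where $\E[\varphi(\bm y)/p(\bm y)]\le1$ and $\E[\log^2\varphi(\bm y)]\le CN^2\Lambda^2$. By Cauchy--Schwarz, these labels contribute at most $1+C\Lambda$ to $\E[-\log\Pi(\B)]$. Altogether, $I(\bm f;\bm y)\le C\Lambda\,(\E M_\alpha(\eta)+1)$.
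\end{proof}

\end{document}
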